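# A Short Proof of the Differential Properties of Projectors over Matrix Norm Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Sun and Toh proved that the metric projectors over the epigraphs of the $l_1$, $l_\infty$, spectral and nuclear norms of real matrices have closed forms, are calmly Bouligand-differentiable with explicit directional derivatives, and are strongly semismooth. They also found the points of differentiability. We give a short, self-contained proof of these results. A base point is joined to each nearby point by a smooth curve whose image under the projector is also smooth. Taylor's formula at one end of the curve gives calm B-differentiability, and at the other end it gives strong semismoothness. No perturbation expansion of singular values or singular vectors is needed.

**Key Words:** matrix cones, metric projectors, strong semismoothness, orthogonal invariance

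**AMS subject classifications:** 49J52, 65K05, 90C25

## 1 Introduction

Let $\mathbb R^{m\times n}$, $1\le m\le n$, carry the trace inner product. For a norm $f$ on this space, consider the closed convex cone
$$\operatorname{epi}f=\{(t,X)\in\mathbb R\times\mathbb R^{m\times n}\mid t\ge f(X)\}.$$
Matrix cone programming, introduced by Ding, Sun and Toh [6], is linear optimization over products of such cones and symmetric cones. It covers matrix norm approximation, matrix completion and robust principal component analysis. Newton-type augmented Lagrangian methods for these problems rely on the following theorem about the metric projector $\Pi_{\operatorname{epi}f}$.

**Main Theorem** ([6]). *Let $f$ be the entrywise $l_\infty$ or $l_1$ norm, the spectral norm $\|\cdot\|_2$, or the nuclear norm $\|\cdot\|_*$. At every $(t,X)\in\mathbb R\times\mathbb R^{m\times n}$:*

- *$\Pi_{\operatorname{epi}f}(t,X)$ has a closed form;*
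- *$\Pi_{\operatorname{epi}f}$ is calmly B-differentiable, and there are an explicit formula for its directional derivative and an explicit criterion for its differentiability;*
- *$\Pi_{\operatorname{epi}f}$ is strongly semismooth.*

The formulas and criteria appear in Propositions 3.1–3.2 and Theorems 4.1–4.4 below.

The prototype of this theorem is the strong semismoothness of the projector over the positive semidefinite cone, due to Sun and Sun [17]. Related results for symmetric matrices are in [4, 15, 16]. The proof in [6] splits the projector into a smooth part and a remainder. It treats the smooth part by the second order calculus of Löwner operators. For the remainder it uses perturbation estimates for singular values and singular vectors, and the strong semismoothness of singular values. The two second order estimates are obtained by separate block computations.

The theory of spectral operators of Ding, Sun, Sun and Toh [7, 8] covers many more maps, and is built on the same splitting and perturbation estimates. Semialgebraicity yields semismoothness quickly [2], but it does not yield the quadratic order, which can fail for projectors over affine slices of the semidefinite cone [3].

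Our proof uses none of these results. It rests on two exact identities. The projector commutes with rotations, and its increment is positively homogeneous for small perturbations normal to the orbit of the base point. Lemma 2.1 turns these identities into both second order estimates and a formula for the directional derivative. Apart from elementary facts about projectors, the tools are the eigenvalue and singular value decompositions, Taylor's formula and the inverse function theorem.

Several ingredients have precedents. Coordinates along and normal to an orbit come from the slice theorem [14], which Josz [11] applied to subgradients of invariant functions. Drusvyatskiy and Kempton [9] derived the Hessian of a twice continuously differentiable spectral function by differentiating along orbits. Kang, Jiang and Yang [12] observed that the linearization of the semidefinite projector at a nonsingular matrix is exact for small block diagonal perturbations. Davis and Drusvyatskiy [5] related semismoothness of semialgebraic maps to chain rules along curves. The scalar threshold in Section 3 is standard; see [1, Example 6.38], and [10] for the simplex. Our contribution is the two-ended curve argument of Lemma 2.1 and the resulting proof, which we have not seen elsewhere.

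Section 2 proves that lemma. Section 3 treats the $l_\infty$ and $l_1$ norms, Section 4 treats the spectral and nuclear norms, and Section 5 concludes. We use the following notation.

- $\|\cdot\|$ is the Euclidean norm of a vector or matrix, and the induced norm of a linear operator. $\mathcal S^p$ is the space of symmetric $p\times p$ matrices.
- $r_+=\max\{r,0\}$, and $\operatorname{sgn}(0)=1$. For vectors, $|x|$ and $\operatorname{sgn}(x)$ are taken entrywise. The symbol $\circ$ denotes the entrywise product.
- For $x\in\mathbb R^m$, we write $[x]=[\operatorname{diag}(x)\ \ 0]\in\mathbb R^{m\times n}$.
- Index sets used as subscripts select subvectors and submatrices.

## 2 Preliminaries

Let $C$ be a nonempty closed convex cone in a finite dimensional Euclidean space $\mathcal Z$. The projector $\Pi_C$ is positively homogeneous and Lipschitz with modulus 1. It commutes with every linear isometry that maps $C$ onto itself. Moreau's decomposition [13] gives, for the dual cone $C^*$,
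$$\Pi_{C^*}(z)=z+\Pi_C(-z).\tag{1}$$

For a Lipschitz map $F:\mathcal Z\to\mathcal Z$, Clarke's generalized Jacobian $\partial F(y)$ is the convex hull of all limits of $F'(y^k)$, where $y^k\to y$ and $F$ is differentiable at each $y^k$.

**Definition 2.1.** *Suppose that the directional derivative $F'(z;h)$ exists for all $h$. Then $F$ is calmly B-differentiable at $z$ if*
$$F(z+h)-F(z)-F'(z;h)=O(\|h\|^2)\quad\text{as }h\to0,\tag{2}$$
*and strongly semismooth at $z$ if*
$$\sup_{V\in\partial F(z+h)}\|F(z+h)-F(z)-Vh\|=O(\|h\|^2)\quad\text{as }h\to0.\tag{3}$$

The constants may depend on $z$. If (2) holds and $F'(z;\cdot)$ is linear, then $F$ is differentiable at $z$.

**Lemma 2.1.** *Let $F:\mathcal Z\to\mathcal Z$ be Lipschitz and let $z\in\mathcal Z$. Let $\mathcal G$ be a linear space of linear operators on $\mathcal Z$, and let $\mathcal N$ be a subspace of $\mathcal Z$. Assume that*

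*(a) $F(e^Wy)=e^WF(y)$ for all $W\in\mathcal G$ and $y\in\mathcal Z$;*

*(b) $\mathcal Gz+\mathcal N=\mathcal Z$;*

*(c) there is a positively homogeneous map $\Phi:\mathcal N\to\mathcal Z$ such that $F(z+d)=F(z)+\Phi(d)$ for all $d$ in a neighborhood of $0$ in $\mathcal N$.*

*Then $F$ is calmly B-differentiable and strongly semismooth at $z$, and*
$$F'(z;Wz+d)=WF(z)+\Phi(d),\qquad W\in\mathcal G,\ d\in\mathcal N.\tag{4}$$

**Proof.** Let $L$ be a Lipschitz modulus of $F$. By (c), $\|\Phi(d)\|\le L\|d\|$. For $(W,d)\in\mathcal G\times\mathcal N$, define the smooth curves
$$u(s)=e^{sW}(z+sd),\qquad v(s)=e^{sW}\big(F(z)+s\Phi(d)\big).$$
By (a) and (c), $F(u(s))=v(s)$ whenever $s\ge0$ and $sd$ is small. Since $F$ is Lipschitz, $F(z+su'(0))=v(s)+O(s^2)$ as $s\downarrow0$. Thus $F'(z;u'(0))=v'(0)$, which is (4). By (b), this covers every direction. The map $F'(z;\cdot)$ is Lipschitz with modulus $L$, being a limit of such maps.

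The smooth map $(W,d)\mapsto e^W(z+d)$ has derivative $(W,d)\mapsto Wz+d$ at the origin, and this derivative is onto by (b). Apply the inverse function theorem on a complement of its kernel. For every small $h$ we obtain $(W,d)$ with
$$u(1)=z+h,\qquad \|W\|+\|d\|=O(\|h\|).$$
For this choice, $F(u(s))=v(s)$ on $[0,1]$. Moreover,
$$u''(s)=e^{sW}\big(W^2(z+sd)+2Wd\big)=O(\|h\|^2),$$
and likewise $v''(s)=O(\|h\|^2)$, uniformly on $[0,1]$. Taylor's formula therefore gives
$$u'(s)=h+O(\|h\|^2),\qquad v'(s)=F(z+h)-F(z)+O(\|h\|^2),\qquad s\in[0,1].\tag{5}$$

At $s=0$, substitute (5) into $F'(z;u'(0))=v'(0)$. This gives (2).

At $s=1$, suppose that $F$ is differentiable at $z+h$. The chain rule gives $F'(z+h)u'(1)=v'(1)$. Since $\|F'(z+h)\|\le L$, (5) yields
$$\|F(z+h)-F(z)-F'(z+h)h\|\le M\|h\|^2,$$
with $M$ independent of the small vector $h$. This inequality is preserved by limits and convex combinations, so (3) follows. $\square$

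## 3 The projectors for the $l_\infty$ and $l_1$ norms

These norms are entrywise, so we regard matrices as vectors. For $\varepsilon>0$ and $p\ge0$, let
$$\mathcal D_p^\varepsilon=\{(t,x)\in\mathbb R\times\mathbb R^p\mid t\ge\varepsilon x_i\ \ \forall\, i\},\qquad
\mathcal C_p^\varepsilon=\{(t,x)\in\mathbb R\times\mathbb R^p\mid t\ge\varepsilon\|x\|_\infty\},$$
with $\mathcal D_0^\varepsilon=\mathbb R$ and $\mathcal C_0^\varepsilon=\mathbb R_+$. Define the threshold
$$\theta^\varepsilon(t,x)=\max_{J\subseteq\{1,\dots,p\}}\frac{\varepsilon t+\sum_{i\in J}x_i}{\varepsilon^2+|J|}.\tag{6}$$
It is continuous and piecewise linear. To compute it, one only needs the sets $J$ consisting of the $k$ largest entries, $0\le k\le p$.

Given $(t,x)$, write $\theta=\theta^\varepsilon(t,x)$ and
$$\alpha=\{i\mid x_i>\theta\},\quad\beta=\{i\mid x_i=\theta\},\quad\gamma=\{i\mid x_i<\theta\},\quad\delta=\sqrt{\varepsilon^2+|\alpha|}.\tag{7}$$

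**Lemma 3.1.** *(i) The number $\theta$ is the unique zero of the strictly increasing function*
$$\varphi(r)=\varepsilon^2r-\varepsilon t-\sum_i(x_i-r)_+.$$
*In particular, $\theta=\delta^{-2}(\varepsilon t+\sum_{i\in\alpha}x_i)$, and $\theta$ has the same sign as $\varepsilon t+\sum_i(x_i)_+$.*

*(ii) For all small $(\eta,h)$,*
$$\theta^\varepsilon(t+\eta,x+h)=\theta+\theta^\delta(\rho,h_\beta),\qquad\text{where}\quad\rho=\delta^{-1}\Big(\varepsilon\eta+\sum_{i\in\alpha}h_i\Big).\tag{8}$$

**Proof.** We have
$$\varphi(r)=\min_J\Big\{(\varepsilon^2+|J|)r-\varepsilon t-\sum_{i\in J}x_i\Big\}.$$
A finite minimum of strictly increasing affine functions vanishes exactly at the largest of their zeros. This proves (i). It also shows that $J$ attains the maximum in (6) precisely when $J=\alpha\cup J'$ with $J'\subseteq\beta$.

After a small perturbation, only these sets can attain the maximum. The quotient for $\alpha\cup J'$ then equals
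$$\theta+\frac{\delta\rho+\sum_{i\in J'}h_i}{\delta^2+|J'|}.$$
Maximizing over $J'\subseteq\beta$ proves (ii). $\square$

**Proposition 3.1.** *For all $(t,x)\in\mathbb R\times\mathbb R^p$,*
$$\begin{aligned}
\Pi_{\mathcal D_p^\varepsilon}(t,x)&=\big(\varepsilon r,\ (\min\{x_i,r\})_i\big), && r=\theta^\varepsilon(t,x),\\
\Pi_{\mathcal C_p^\varepsilon}(t,x)&=\big(\varepsilon r,\ (\operatorname{sgn}(x_i)\min\{|x_i|,r\})_i\big), && r=\theta^\varepsilon(t,|x|)_+.
\end{aligned}$$

**Proof.** Among the points $(\varepsilon r,y)\in\mathcal D_p^\varepsilon$ with $r$ fixed, the nearest to $(t,x)$ has $y_i=\min\{x_i,r\}$. Half its squared distance is
$$\tfrac12(\varepsilon r-t)^2+\tfrac12\sum_i(x_i-r)_+^2.$$
The derivative in $r$ is $\varphi(r)$, so the minimum is at $r=\theta^\varepsilon(t,x)$. For $\mathcal C_p^\varepsilon$ we clip $x_i$ to $[-r,r]$, and minimize the same function, with $|x|$ in place of $x$, over $r\ge0$. $\square$

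Sign changes of coordinates preserve $\mathcal C_p^\varepsilon$, so the next result is stated for $x\ge0$. For general $x$, replace $x,h,\bar h$ in its formulas by $|x|$, $\operatorname{sgn}(x)\circ h$, $\operatorname{sgn}(x)\circ\bar h$.

**Proposition 3.2.** *Let $x\ge0$, write $\Pi=\Pi_{\mathcal C_p^\varepsilon}$, and use the notation (7)–(8).*

*(i) If $\theta<0$, then $\Pi$ vanishes near $(t,x)$. If $\theta\ge0$, define $(\xi,\psi)$ by*
$$(\delta\xi,\psi)=\begin{cases}\Pi_{\mathcal D_{|\beta|}^\delta}(\rho,h_\beta)&\text{if }\theta>0,\\[2pt]\Pi_{\mathcal C_{|\beta|}^\delta}(\rho,h_\beta)&\text{if }\theta=0,\end{cases}$$
*and put $\bar h_\alpha=(\xi,\dots,\xi)$, $\bar h_\beta=\psi$, $\bar h_\gamma=h_\gamma$. Then, for all small $(\eta,h)$,*
$$\Pi(t+\eta,x+h)=\Pi(t,x)+(\varepsilon\xi,\bar h).\tag{9}$$

*(ii) $\Pi$ is calmly B-differentiable and strongly semismooth at $(t,x)$. For $\theta\ge0$, its directional derivative along any $(\eta,h)$ is $(\varepsilon\xi,\bar h)$.*

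*(iii) $\Pi$ is differentiable at $(t,x)$ if and only if either $\theta<0$, or $\theta>0$ and $\beta=\emptyset$.*

**Proof.** (i) The case $\theta<0$ follows from Proposition 3.1 and the continuity of (6). Let $\theta\ge0$. For small $h$ we have $|x+h|=x+\hat h$, where $\hat h_i=h_i$ if $x_i>0$ and $\hat h_i=|h_i|$ if $x_i=0$. Since $\hat h_\alpha=h_\alpha$, (8) gives
$$\theta^\varepsilon(t+\eta,|x+h|)=\theta+\theta^\delta(\rho,\hat h_\beta).$$
Here $\hat h_\beta=h_\beta$ if $\theta>0$, and $\hat h_\beta=|h_\beta|$ if $\theta=0$. In both cases, Proposition 3.1 shows that the positive part of the right-hand side is $\theta+\xi$.

Now clip the entries of $x+h$ at this level. Those in $\alpha$ become $\theta+\xi$, and those in $\gamma$ are unchanged. An entry in $\beta$ becomes $\theta+\min\{h_i,\xi\}$ if $\theta>0$, and $\operatorname{sgn}(h_i)\min\{|h_i|,\xi\}$ if $\theta=0$. Either way it is $\theta+\psi_i$. This proves (9).

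(ii) The increment in (9) is positively homogeneous in $(\eta,h)$. Apply Lemma 2.1 with $\mathcal G=\{0\}$ and $\mathcal N=\mathbb R\times\mathbb R^p$, taking $\Phi=0$ when $\theta<0$.

(iii) In the two stated cases the directional derivative is linear. In the remaining cases, test the directions $(\pm1,0)$, as in [6]. For $(1,0)$ we get $\xi=\varepsilon/\delta^2$. For $(-1,0)$ we get $\xi=-\varepsilon/(\delta^2+|\beta|)$ if $\theta>0$, and $\xi=0$ if $\theta=0$. The two values are not opposite, so the directional derivative is not linear. $\square$

The epigraph of the $l_1$ norm is the dual cone of $\mathcal C_p^1$. Differentiating (1) gives
$$\Pi_{C^*}'(z;h)=h+\Pi_C'(-z;-h),\qquad\partial\Pi_{C^*}(z)=I-\partial\Pi_C(-z).\tag{10}$$
Thus the closed form, the derivative formula, the differentiability criterion and the estimates (2)–(3) all pass from $\Pi_C$ at $-z$ to $\Pi_{C^*}$ at $z$. This proves the Main Theorem for the $l_\infty$ and $l_1$ norms.

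## 4 The projectors for the spectral and nuclear norms

For $\varepsilon>0$, let
$$\begin{aligned}
\mathcal K_{m,n}^\varepsilon&=\{(t,X)\in\mathbb R\times\mathbb R^{m\times n}\mid t\ge\varepsilon\|X\|_2\},\\
\mathcal M_p^\varepsilon&=\{(t,X)\in\mathbb R\times\mathcal S^p\mid t\ge\varepsilon\lambda_{\max}(X)\},
\end{aligned}$$
with $\mathcal K_{0,n}^\varepsilon=\mathbb R_+$ and $\mathcal M_0^\varepsilon=\mathbb R$.

**Theorem 4.1.** *Let $x\in\mathbb R^m$ be arbitrary, and let $U,V$ be orthogonal matrices of orders $m,n$. Then*
$$\begin{aligned}
\Pi_{\mathcal K_{m,n}^\varepsilon}(t,U[x]V^T)&=(\bar t,U[\bar x]V^T),&&(\bar t,\bar x)=\Pi_{\mathcal C_m^\varepsilon}(t,x),\\
\Pi_{\mathcal M_m^\varepsilon}(t,U\operatorname{diag}(x)U^T)&=(\bar t,U\operatorname{diag}(\bar x)U^T),&&(\bar t,\bar x)=\Pi_{\mathcal D_m^\varepsilon}(t,x).
\end{aligned}$$

**Proof.** By orthogonal invariance, we may take $U$ and $V$ to be identity matrices. Let $(\tau,Y)$ lie in the matrix cone, and delete the off-diagonal entries of $Y$. The resulting point is still in the cone, because $|Y_{ii}|\le\|Y\|_2$ in the first case and $Y_{ii}\le\lambda_{\max}(Y)$ in the second. Its distance to the given diagonal point has not increased. Hence the projection is diagonal, and it solves the corresponding vector problem. $\square$

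From now on, write $\Pi=\Pi_{\mathcal K_{m,n}^\varepsilon}$. Fix $z=(t,X)$ and a singular value decomposition $X=\overline U[\sigma]\overline V^T$ with $\sigma_1\ge\dots\ge\sigma_m\ge0$. Let $\theta,\alpha,\beta,\gamma,\delta$ be defined by (6)–(7) at $(t,\sigma)$. By Lemma 3.1, $\theta$ has the same sign as $\varepsilon t+\|X\|_*$. The integer denoted by $\bar k$ in [6] is $|\alpha|$.

For a direction $(\eta,H)$, write
$$\overline U^TH\overline V=[\,S+T\ \ \ B\,],\qquad\rho=\delta^{-1}(\varepsilon\eta+\operatorname{Tr}S_{\alpha\alpha}),$$
where $S$ is symmetric, $T$ is skew-symmetric and $B\in\mathbb R^{m\times(n-m)}$. When $\theta\ge0$, put $g_i=\min\{\sigma_i,\theta\}$. Define $\Omega_1,\Omega_2\in\mathbb R^{m\times m}$ and $\Omega_3\in\mathbb R^{m\times(n-m)}$ by
$$(\Omega_1)_{ij}=\frac{g_i-g_j}{\sigma_i-\sigma_j},\qquad(\Omega_2)_{ij}=\frac{g_i+g_j}{\sigma_i+\sigma_j},\qquad(\Omega_3)_{ij}=\frac{g_i}{\sigma_i},$$
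with the convention $0/0=1$.

**Theorem 4.2.** *The projector $\Pi$ is calmly B-differentiable at $z$. Its directional derivative along $(\eta,H)$ is as follows.*

*(i) If $t>-\varepsilon^{-1}\|X\|_*$, let $(\delta\xi,\Psi)=\Pi_{\mathcal M_{|\beta|}^\delta}(\rho,S_{\beta\beta})$. Then*
$$\Pi'(z;(\eta,H))=\Big(\varepsilon\xi,\ \overline U\,\big[\,\widehat S+\Omega_2\circ T\ \ \ \Omega_3\circ B\,\big]\,\overline V^T\Big),\tag{11}$$
*where*
$$\widehat S=\begin{bmatrix}\xi I_{|\alpha|}&0&(\Omega_1\circ S)_{\alpha\gamma}\\0&\Psi&S_{\beta\gamma}\\(\Omega_1\circ S)_{\gamma\alpha}&S_{\gamma\beta}&S_{\gamma\gamma}\end{bmatrix}.$$
*For $t>\varepsilon\|X\|_2$, the right-hand side of (11) reduces to $(\eta,H)$.*

*(ii) If $t=-\varepsilon^{-1}\|X\|_*$, let*
$$(\delta\xi,\Psi)=\Pi_{\mathcal K_{|\beta|,\,n-|\alpha|}^\delta}\big(\rho,\ [\,(S+T)_{\beta\beta}\ \ B_\beta\,]\big),$$
*where $B_\beta$ consists of the rows of $B$ indexed by $\beta$. Then*
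$$\Pi'(z;(\eta,H))=\left(\varepsilon\xi,\ \overline U\begin{bmatrix}\xi I_{|\alpha|}&0\\0&\Psi\end{bmatrix}\overline V^T\right).\tag{12}$$

*(iii) If $t<-\varepsilon^{-1}\|X\|_*$, then $\Pi$ vanishes near $z$, and the derivative is zero.*

**Proof.** The condition in (iii) defines an open set, on which $\Pi=0$ by Theorem 4.1 and Proposition 3.1. So let $\theta\ge0$. By orthogonal invariance, we may assume that $\overline U$ and $\overline V$ are identity matrices. We verify the hypotheses of Lemma 2.1 and then evaluate (4).

*Step 1: rotations.* Let $\mathcal G$ consist of the operators
$$W(\tau,Y)=(0,PY-YQ),$$
where $P$ and $Q$ are skew-symmetric of orders $m$ and $n$. Then $e^W(\tau,Y)=(\tau,e^PYe^{-Q})$ is an isometry preserving the cone, so (a) holds.

Use $S_{ij}$ $(i\le j)$, $T_{ij}$ $(i<j)$ and $B_{ij}$ as coordinates of a matrix $[\,S+T\ \ B\,]$. For $x\in\mathbb R^m$, the coordinates of $P[x]-[x]Q$ are
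$$S_{ij}=\tfrac12(P_{ij}+Q_{ij})(x_j-x_i),\qquad T_{ij}=\tfrac12(P_{ij}-Q_{ij})(x_i+x_j),\qquad B_{ij}=-Q_{i,m+j}\,x_i.\tag{13}$$
Call a coordinate *tangential* if its factor $x_j-x_i$, $x_i+x_j$ or $x_i$ is nonzero at $x=\sigma$, and *normal* otherwise.

The numbers $P_{ij}\pm Q_{ij}$ $(i<j\le m)$ and $Q_{i,m+j}$ can be chosen independently. Hence $\mathcal Gz$ consists of all $(0,H)$ such that the normal coordinates of $H$ vanish. Let $\mathcal N$ consist of all $(\eta,D)$ such that the tangential coordinates of $D$ vanish. Then (b) holds.

*Step 2: normal perturbations.* For $(\eta,D)\in\mathcal N$, the matrix $D$ is block diagonal:
$$D=\operatorname{diag}(D_1,\dots,D_l,D_0).$$
There is one symmetric block $D_k$ for each distinct positive singular value of $X$. The last block $D_0$ is arbitrary, of size $(m-\operatorname{rank}X)\times(n-\operatorname{rank}X)$.

Take an eigenvalue decomposition of each $D_k$, $k\ge1$, and a singular value decomposition of $D_0$. On the corresponding blocks, $X$ is a multiple of the identity or is zero. We therefore obtain block diagonal orthogonal matrices $U,V$ and a vector $h$ with
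$$X=U[\sigma]V^T,\qquad D=U[h]V^T,\qquad\|h\|=\|D\|.$$
Theorem 4.1 and (9) now give
$$\Pi(t+\eta,X+D)-\Pi(t,X)=(\varepsilon\xi,\,U[\bar h]V^T)$$
for all small $(\eta,D)$. The required smallness depends only on $\varepsilon$ and $(t,\sigma)$.

We identify the right-hand side block by block. The set $\alpha$ is a union of symmetric blocks, so $\sum_{i\in\alpha}h_i=\operatorname{Tr}D_{\alpha\alpha}$ and the two definitions of $\rho$ agree. If $\theta>0$, then $\beta$ is empty or is a single symmetric block. If $\theta=0$, then $\beta$ corresponds to $D_0$ and $\gamma=\emptyset$. Applying Theorem 4.1 to the $\beta$ block shows that the right-hand side equals
$$\Phi(\eta,D):=\big(\varepsilon\xi,\ \operatorname{diag}(\xi I_{|\alpha|},\Psi,D^\gamma)\big).\tag{14}$$
Here $(\xi,\Psi)$ is defined as in (i) or (ii) with $H=D$, and $D^\gamma$ consists of the blocks of $D$ belonging to $\gamma$, which are absent when $\theta=0$. The map $\Phi$ is positively homogeneous, so (c) holds. Lemma 2.1 gives calm B-differentiability.

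*Step 3: the formula.* Write $(\eta,H)=Wz+(\eta,D)$ with $(\eta,D)\in\mathcal N$. Since $\Pi(z)=(\varepsilon\theta,[g])$, (4) reads
$$\Pi'(z;(\eta,H))=(0,\,P[g]-[g]Q)+\Phi(\eta,D).$$
The pair $(\xi,\Psi)$ depends only on $\eta$ and the normal coordinates, so it is the same for $H$ as for $D$. If $\theta=0$, then $g=0$, and (14) gives (12).

Let $\theta>0$, and compare (13) at $x=g$ and at $x=\sigma$. The normal coordinates of $P[g]-[g]Q$ vanish. Its tangential coordinates are those of $H$, multiplied by the corresponding entries of $\Omega_1$, $\Omega_2$, $\Omega_3$. For $\sigma_i\ne\sigma_j$, the entry $(\Omega_1)_{ij}$ is $0$ when $i,j\in\alpha\cup\beta$, and $1$ when $i,j\in\beta\cup\gamma$. The normal coordinates are supplied by (14), which leaves those belonging to $\gamma$ unchanged. Adding the two terms gives (11). $\square$

**Theorem 4.3.** *The projector $\Pi$ is differentiable at $(t,X)$ if and only if one of the following holds:*

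*(i) $t>\varepsilon\|X\|_2$;*

*(ii) $\varepsilon\|X\|_2>t>-\varepsilon^{-1}\|X\|_*$ and no singular value of $X$ equals $\theta$;*

*(iii) $t<-\varepsilon^{-1}\|X\|_*$.*

*The derivative is the identity in case (i) and zero in case (iii). In case (ii), it is given by (11) with $\beta=\emptyset$ and $\xi=\rho/\delta$.*

**Proof.** Note that $\theta=t/\varepsilon$ when $t\ge\varepsilon\|X\|_2$. So the three conditions together say that either $\theta<0$, or $\theta>0$ and $\beta=\emptyset$. In these cases the directional derivative in Theorem 4.2 is linear, and $\Pi$ is differentiable.

Conversely, suppose that $\Pi$ is differentiable at $(t,X)$. Restricting it to the points $(\tau,\overline U[x]\overline V^T)$ and using Theorem 4.1, we see that $\Pi_{\mathcal C_m^\varepsilon}$ is differentiable at $(t,\sigma)$. Proposition 3.2(iii) completes the proof. $\square$

**Theorem 4.4.** *The projector $\Pi$ is strongly semismooth at every point of $\mathbb R\times\mathbb R^{m\times n}$.*

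**Proof.** If $\theta<0$, then $\Pi$ is locally zero. Otherwise, Steps 1 and 2 above verify the hypotheses of Lemma 2.1. $\square$

The nuclear norm is dual to the spectral norm, so its epigraph is the dual cone of $\mathcal K_{m,n}^1$. By (1) and (10), Theorems 4.1–4.4 carry over to it. This completes the proof of the Main Theorem.

**Remark 1.** The epigraph of the Frobenius norm is isometric to $\mathcal K_{1,mn}^1$, so it is covered too. The projector over a product of cones acts factor by factor. The conclusions therefore hold for all finite products of the five norm cones considered in [6].

**Remark 2.** Lemma 2.1 also gives the theorem of Sun and Sun [17] for the projector over the positive semidefinite cone. At $z=\operatorname{diag}(\lambda)$, take $WY=PY-YP$ with $P$ skew-symmetric, and let $\mathcal N$ be the symmetric matrices commuting with $z$. Orthogonal invariance gives (a), and $(Wz)_{ij}=P_{ij}(\lambda_j-\lambda_i)$ gives (b). For (c), the map $\Phi$ keeps the blocks belonging to positive eigenvalues, deletes those belonging to negative eigenvalues, and projects the remaining block onto the semidefinite cone.

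## 5 Conclusions

The differential properties established in [6] follow from orthogonal invariance and from the exact local formula (9) for vectors. One curve yields both second order estimates, and the divided differences in the derivative are the ratios of the factors in (13).

Hypothesis (c) of Lemma 2.1 holds here because the underlying vector projectors are piecewise linear. As stated, the lemma does not replace the results of [7, 8] for spectral operators generated by general nonlinear vector maps.
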